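# Linear Arrow-Debreu Markets over Convex Cones: A Polynomial Time Algorithm and Its Converse

Claude

*Autonomous unpublished manuscript*

## Abstract

We study strongly connected linear exchange markets whose bundles range over a finite-dimensional convex cone instead of the nonnegative orthant. For every symmetric cone, in particular for the positive semidefinite matrices, the equilibrium assignments form a convex set and the equilibrium prices are closed under the geometric mean. Given separation oracles, an $\epsilon$-equilibrium can be computed in time polynomial in the size of the market and $\log(1/\epsilon)$.

We also prove a converse. Fix a cone $C$ and consider the markets over products of copies of $C$. Their equilibrium assignments are always convex if and only if the dual of $C$ is a direct sum of symmetric cones and of strictly convex cones that satisfy one explicit condition. Our algorithm works for all these cones. For every other cone, computing an equilibrium to inverse polynomial precision is PPAD-hard. The hard cones include all non-simplicial polyhedral cones, the exponential cone, and the $\ell_q$ cones with $q\ne2$ in dimension at least three.

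## 1. Introduction

We determine all the cones of bundles on which Jain's convexity theorem for linear exchange markets [16] remains true. On these cones approximate equilibria can be computed in polynomial time, given separation oracles. On products of copies of any other cone the problem is PPAD-hard.

In the linear exchange model every person sells an endowment and spends the revenue on a bundle that maximizes a linear utility. Jain described the equilibria by a program which becomes convex when each price is replaced by its logarithm. In other words, he averaged two price vectors by taking their geometric mean, one coordinate at a time. The market itself needs no coordinates. It needs only a convex cone of bundles, with utilities and prices in the dual cone. So we ask which property of the orthant the logarithm is using.

Other cones arise naturally. Suppose that risk-neutral traders with different beliefs exchange securities, and that nobody may hold a portfolio whose payoff can be negative. If there are finitely many states and every payoff can be traded, the admissible portfolios form an orthant. If only some payoffs can be traded, they form a general polyhedral cone. If the traded payoffs are the quadratic polynomials in several unbounded real quantities, they form the positive semidefinite cone, and a trader's utility is her matrix of second moments.

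We show that the third market behaves like the first, although its prices are matrices that need not commute. The second does not. Products of any one non-simplicial polyhedral cone already give a PPAD-hard problem. In general, an indecomposable cone whose dual is not strictly convex keeps Jain's convexity exactly when it is symmetric, that is, homogeneous and self-dual. For strictly convex duals we give an exact criterion, and we show that some non-symmetric cones satisfy it.

The proof isolates a weak form of the geometric mean and calls a cone *tame* if it has one. On a tame cone, the map from budgets to revenues in a Fisher market does not increase the Hellinger distance. This gives convexity and an ellipsoid algorithm (sections 5 and 6). On any other cone some Fisher market increases this distance, and tensor powers turn it into a threshold gate (section 7). Sections 8 and 9 find all the tame cones.

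Unlike Jain's algorithm, ours is approximate. It clears the market exactly, and meets the budget and optimality conditions up to a factor $1\pm\epsilon$. We do not claim that its output is close to an exact equilibrium.

## 2. Related Work

On the orthant, Gale [12] proved that the equilibrium utilities are unique. Jain's program had also been found by Nenakov and Primak [18]. Later work includes an interior point algorithm [21], a rational convex program [8] and a strongly polynomial algorithm [13]. All of it treats the goods one coordinate at a time. Economies with other cones have been studied for the existence of supporting prices [1]. We know of no earlier classification of cones by convexity or complexity of equilibria.

Hardness is known on the orthant for non-linear utilities [5]. Closest to section 7 is the theorem of Chen, Paparas and Yannakakis [6], who derive PPAD-hardness from a single non-monotone market together with linear traders. We also start from a single bad market, but from a different kind of defect. We reduce from Pure-Circuit [7].

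Several tools are borrowed. The order properties of the matrix geometric mean are classical [3], and they underlie geodesically convex optimization [20]. Comparing operators through the Hellinger distances of the distributions they induce is familiar from quantum information [11]. The view of exchange equilibria as fixed points of the Eisenberg-Gale program [9] appears in [21]. The ellipsoid method was applied to Euclidean nonexpansive maps in [15].

The least elements in section 9 generalize Anderson's shorted operators [2], and they lead to modular face lattices. Labardini-Fragoso, Neumann-Coto and Takane [17] described the irreducible, not strictly convex cones with such lattices up to a face-preserving homeomorphism, apart from three exceptional dimensions. We need a linear isomorphism, so we give a direct argument.

## 3. Model

A *cone* is a closed, convex, pointed cone $C\subset\mathbb R^d$ with nonempty interior. Its dual is $K=\{p: p\cdot x\ge0 \text{ for all } x\in C\}$. We write $u\preceq p$ if $p-u\in K$.

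A *market over $C$* has $n$ persons. Person $i$ has an endowment $e_i\in C$ and a utility vector $u_i\in K$. We always assume that $e=\sum_ie_i$ is interior to $C$, that $\bar u=\sum_iu_i$ is interior to $K$, and that the *liking graph* is strongly connected. This graph has an edge from $i$ to $j$ when $u_i\cdot e_j>0$. When $C$ is the orthant and the $e_i$ are the unit vectors, this is the main model of [16].

An *assignment* is a list of bundles $x_i\in C$ with sum $e$. An *equilibrium* is an assignment and a price $p$ such that each $x_i$ maximizes $u_i\cdot y$ over $\{y\in C:p\cdot y\le p\cdot e_i\}$. The price must be interior to $K$, since otherwise somebody has unbounded demand. For $0<\epsilon<1$, an *$\epsilon$-equilibrium* is an assignment and a price $p\in\operatorname{int}K$ with

$$\forall i:\quad (1-\epsilon)(p\cdot e_i)\,u_i\preceq (u_i\cdot x_i)\,p,\qquad p\cdot x_i\le(1+\epsilon)\,p\cdot e_i. \tag{1}$$

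The first condition says that person $i$ gets at least $1-\epsilon$ times the best utility she can afford.

A cone is *symmetric* if its linear automorphisms act transitively on its interior and it is self-dual for some inner product. Orthants, second-order cones and positive semidefinite cones are examples. A cone is *strictly convex* if all its proper nonzero faces are rays.

We call a strictly convex $K$ *round* if

$$s^2a+t^2b-(s\,a\cdot x+t\,b\cdot x)^2\,u\ \notin\ \operatorname{int}K \tag{2}$$

whenever $s,t>0$, the vectors $a,b\in\partial K$ are linearly independent, and $u\in K$, $x\in C$ satisfy $u\preceq a+b$ and $u\cdot x=(a+b)\cdot x=1$.

**Theorem 1** *For a cone $C$ with dual $K$ the following are equivalent.*

*(a) $K$ is a direct sum of symmetric cones and round cones.*

*(b) In every market over every power $C^k$, the equilibrium assignments form a convex set.*

*(c) In every market over every power $C^k$, the equilibrium utilities are unique.*

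*If these hold, an $\epsilon$-equilibrium of a rational market over $C^k$ can be computed in time polynomial in its size (defined in section 6) and $\log(1/\epsilon)$, given separation oracles for $C$ and $K$. If they fail, there is a constant $c>0$ such that computing a $(c/n)$-equilibrium of a rational market over $C^k$, with $k$ part of the input, is PPAD-hard.*

The proof is completed in section 9.

## 4. Non-Convex Program

Over a cone, Jain's program reads

$$x \text{ is an assignment},\qquad p\in\operatorname{int}K,\qquad \forall i:\ (p\cdot e_i)\,u_i\preceq(u_i\cdot x_i)\,p. \tag{3}$$

We study it through Fisher markets. A *Fisher market* has buyers with utility vectors $u_j\in K\setminus\{0\}$ and sellers with endowments $e_i\in C$, whose sum $e$ is interior to $C$. A *state* consists of an assignment $x$ of $e$ to the buyers, a price $p\in K$, and numbers $\beta_j\ge0$ such that

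$$\forall j:\quad \beta_ju_j\preceq p,\qquad (p-\beta_ju_j)\cdot x_j=0.$$

We call $(p-\beta_ju_j)\cdot x_j$ the *slack* of buyer $j$. A state has *budgets* $b_j=p\cdot x_j$, *revenues* $r_i=p\cdot e_i$ and *utilities* $w_j=u_j\cdot x_j$. Note that $b_j=\beta_jw_j$ and $\sum b_j=\sum r_i$. Let $R(b)$ be the set of revenue vectors of the states with budgets $b$.

Let $V_b(e')$ be the maximum of the Eisenberg-Gale objective $\sum_{b_j>0}b_j\log(u_j\cdot y_j)$ over the assignments $y$ of a supply $e'$. It is concave, and finite on $\operatorname{int}C$.

**Lemma 2** *Let $b\ge0$.*

*(i) In a state with budgets $b$, every assignment $y$ of a supply $e'$ satisfies $\sum_{b_j>0}b_j\,(u_j\cdot y_j)/w_j\le p\cdot e'$. The assignment $x$ attains $V_b(e)$, and $p$ is a supergradient of $V_b$ at $e$. If $b_j>0$, then $w_j$ and $\beta_j$ depend only on $b$.*

*(ii) $R(b)$ is nonempty, compact and convex, and $R(tb)=tR(b)$ for $t\ge0$.*

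*(iii) Consider a sequence of Fisher markets converging to the given one, with triples $(x,p,\beta)$ that are states except that their slacks only tend to zero. If the amounts $p\cdot x_j$ tend to $b_j$, then a subsequence converges to a state with budgets $b$.*

Proof : The inequality in (i) is the sum of the inequalities $\beta_ju_j\cdot y_j\le p\cdot y_j$. The other claims of (i) follow from $\log t\le t-1$ and the strict concavity of the logarithm.

For (ii) the case $b=0$ is trivial. Otherwise take a maximizer $x$ that gives nothing to buyers without budget, and a supergradient $p$ of $V_b$ at $e$. For $b_j>0$ the bundle $x_j$ maximizes $b_j\log(u_j\cdot y)-p\cdot y$ over $C$. This gives a state with $\beta_j=b_j/w_j$, and $\beta_j=0$ for the other buyers. By (i), the prices of all states with budgets $b$ are the $p\in K$ with $p\cdot e=\sum b_j$ and $\beta_ju_j\preceq p$ for $b_j>0$. This set is compact and convex, and it scales with $b$.

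In (iii) the assignments are bounded because $C$ is pointed. The prices are bounded because $p\cdot e$ is bounded and $e$ is interior. The $\beta_j$ are bounded because $\beta_ju_j\cdot e\le p\cdot e$. All the conditions pass to the limit. Q.E.D.

A market defines a Fisher market in which person $i$ is both a buyer and a seller. Let $\gamma$ be the least value of $u_i\cdot e_j/u_i\cdot e$ over the edges of the liking graph. In every state, along every edge from $i$ to $j$,

$$r_j\ge\beta_i\,u_i\cdot e_j\ge\gamma\, b_i. \tag{4}$$

**Lemma 3** *The equilibria, the solutions of program 3, and the pairs $(x,p)$ of the states with $b=r\ne0$ are the same. An equilibrium exists.*

Proof : The best utility that person $i$ can afford is $(p\cdot e_i)\max\{u_i\cdot y:y\in C,\ p\cdot y=1\}$. So an equilibrium satisfies (3).

Given (3), we use Jain's summation argument. We have $w_i>0$, and evaluating the constraint at $x_i$ gives $p\cdot e_i\le p\cdot x_i$. Both sides sum to $p\cdot e$, so all these are equalities. Hence $\beta_i=p\cdot e_i/w_i$ gives a state with $b=r\neq0$.

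In such a state all $b_i$ are positive by (4). So all $\beta_i$ are positive, and $\beta_iu_i\preceq p$ shows that $x_i$ is optimal. Finally, Lemma 2 and Kakutani's theorem give $b\in R(b)$ with $\sum b_i=1$. Q.E.D.

## 5. Means of Prices

Let $p,q\in\operatorname{int}K$. Call $(x,u,\lambda)\in C\times K\times\mathbb R_+$ *admissible for $(p,q)$* if

$$u\preceq p,\qquad u\cdot x=p\cdot x,\qquad \lambda^2u\preceq q.$$

A vector $m$ is a *majorant for $(p,q)$* if $m\cdot x\ge\lambda\,p\cdot x$ for all admissible triples. Since $(x,p,0)$ is always admissible, majorants lie in $K$.

The cone $C$ is *tame* if for all $p,q\in\operatorname{int}K$ there are a majorant $m$ for $(p,q)$ and a majorant $m'$ for $(q,p)$ such that

$$\forall y\in C:\quad (m+m')\cdot y\le2\sqrt{(p\cdot y)(q\cdot y)}. \tag{5}$$

On the orthant we can take both to be the coordinatewise geometric mean. A direct sum is tame if and only if its summands are. In one direction we restrict the majorants. In the other we combine them and use the Cauchy-Schwarz inequality.

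**Lemma 4** *Let $C$ be tame. Any two states of a Fisher market over $C$ with interior prices satisfy*

$$\sum_j\sqrt{\beta_j\beta_j'}\ \frac{w_j+w_j'}2\le\sum_i\sqrt{r_ir_i'}. \tag{6}$$

*Consequently, with coordinatewise square roots and the Euclidean norm,*

$$\|\sqrt r-\sqrt{r'}\|\le\|\sqrt b-\sqrt{b'}\|. \tag{7}$$

Proof : Let $p,q$ be the two prices. If $\beta_j>0$, the triple $(x_j,\beta_ju_j,\sqrt{\beta_j'/\beta_j})$ is admissible for $(p,q)$. So $m\cdot x_j\ge\sqrt{\beta_j\beta_j'}\,w_j$, and this also holds if $\beta_j=0$. Likewise $m'\cdot x_j'\ge\sqrt{\beta_j\beta_j'}\,w_j'$. The left side of (6) is therefore at most $(m+m')\cdot e/2$. Now apply (5) to each $e_i$.

The left side of (6) is at least $\sum\sqrt{b_jb_j'}$. Since budgets and revenues have equal sums, (7) follows. Q.E.D.

**Corollary 5** *In a market over a tame cone the equilibrium utilities are unique. The set of equilibria is the product of a convex set of assignments and a convex set of prices.*

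Proof : For two equilibria, the right side of (6) equals $\sum\sqrt{\beta_j\beta_j'}\sqrt{w_jw_j'}$, and all $\beta_j,\beta'_j$ are positive. So $w=w'$. By Lemma 3, the equilibria are the pairs of an assignment with $u_i\cdot x_i=w_i$ for all $i$ and an interior price with $(p\cdot e_i)u_i\preceq w_ip$ for all $i$. Q.E.D.

We use the following facts from [10, chapters II and III]. A symmetric cone is the cone of squares of a Euclidean Jordan algebra, and by homogeneity any interior point can be taken as the unit. Every element has a spectral decomposition. The derivative of inversion at an interior point is the negative of an automorphism of the cone, so inversion reverses the order on the interior.

**Theorem 6** *Every symmetric cone is tame.*

Proof : The dual $K$ is also symmetric. Take $p$ as the unit and put $m=m'=\sqrt q$. This is the geometric mean $p\#q$. For matrices it is $P^{1/2}(P^{-1/2}QP^{-1/2})^{1/2}P^{1/2}$. The spectral decomposition of $q$ gives, for all $t>0$,

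$$2m\preceq tp+t^{-1}q,\qquad 2m^{-1}\preceq t^{-1}p+tq^{-1}.$$

Evaluating the first inequality at $y$ and minimizing over $t$ gives (5). We claim that for $u\in K$ and $\lambda>0$,

$$u\preceq p\ \text{ and }\ \lambda^2u\preceq q\quad\Longrightarrow\quad\lambda u\preceq m. \tag{8}$$

By mixing $u$ with a small interior vector and passing to the limit, we may assume that $u$ is interior. Then $p\preceq u^{-1}$ and $q^{-1}\preceq\lambda^{-2}u^{-1}$. The second inequality with $t=\lambda$ gives $m^{-1}\preceq\lambda^{-1}u^{-1}$, which proves (8).

By (8), $m$ is a majorant for $(p,q)$. Applying (8) to $\lambda^2u$ and $1/\lambda$ shows that it is also a majorant for $(q,p)$. Q.E.D.

Jain's log-convexity of prices takes the following form.

**Corollary 7** *If $p$ and $q$ are equilibrium prices of a market over a symmetric cone, then so is $p\#q$.*

Proof : By (5), (8) and Corollary 5, $(m\cdot e_i)u_i\preceq\sqrt{(p\cdot e_i)(q\cdot e_i)}\,u_i\preceq w_im$ for all $i$. Q.E.D.

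## 6. Solving Non-Convex Program 3

The *size* of a rational market is an integer $L$, at least its encoding length, such that $C$ and $K$ contain the balls of radius $2^{-L}$ around $e$ and $\bar u$. For products of orthants, second-order cones and positive semidefinite cones, of any dimensions, $L$ can be taken polynomial in the encoding length and separation takes polynomial time. For these cones the next theorem needs no oracle.

**Theorem 8** *Given strong separation oracles for a tame cone and its dual, a rational $\epsilon$-equilibrium of a market of size $L$ can be computed in oracle time polynomial in $L$ and $\log(1/\epsilon)$.*

Proof : If $b>0$, then all $\beta_i$ are positive and $p\succeq\frac1n\sum\beta_iu_i$ is interior. By (7), $R(b)$ is then a single vector $r(b)$.

*Evaluating $r$.* Let $b>0$ be rational with $\sum b_i\le4$. The ellipsoid method [14] finds an assignment within $\eta$ of $V_b(e)$ in time polynomial in $L$, the length of $b$ and $\log(1/\eta)$. Indeed, the optimum has $w_j\ge b_j\,u_j\cdot e/4$. So we may impose $u_j\cdot x_j\ge b_j\,u_j\cdot e/(8n)$, which bounds the gradient of the objective and keeps a ball around the equal split. The same applies to the supply $e+te_i$ for $0<t\le1$.

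Let $p_t$ be the price of a state with budgets $b$ and supply $e+te_i$. By Lemma 2(i),

$$p_t\cdot e_i\le\frac{V_b(e+te_i)-V_b(e)}t\le p_0\cdot e_i=r_i(b).$$

Add a seller with endowment $te_i$ and a buyer with utility vector $p_0$. The enlarged market has a state with price $p_0$ in which the new buyer holds $te_i$. It also has a state with price $p_t$ in which she holds nothing. By (7), $(\sqrt{p_0\cdot e_i}-\sqrt{p_t\cdot e_i})^2\le4t$. So difference quotients give $r(b)$ to any precision in polynomial time.

*Finding an approximate fixed point.* Put $\mu=\gamma^n/(2n^2)$ and $\tau=c_0\epsilon^2\mu^3$, where $c_0$ is a small absolute constant. On $Y=\{y>0:1\le\sum y_i\le2\}$ define $T(y)=\sqrt{r(y^2)}$ and $g=y-T(y)$. By Lemma 3, $T$ has a fixed point $y^*$ with $\sum y_i^*=1$. We have $\|T(y)\|=\|y\|$, and $\|T(y)-y^*\|\le\|y-y^*\|$ by (7). Hence $g\cdot y=\|g\|^2/2$ and $g\cdot y^*\le0$.

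Run the ellipsoid method on $Y$. At a center $y\in Y$ compute $\hat g$ within $\tau^2/16$ of $g$, and stop if $\|\hat g\|\le2\tau$. Otherwise $\tau\le\|g\|\le4$, and every $z$ in the cube $y^*+[0,\tau^2/(32n)]^n\subset Y$ satisfies

$$\hat g\cdot(y-z)\ge\frac{\tau^2}2-4\cdot\frac{\tau^2}{32}-4\cdot\frac{\tau^2}{16}>0.$$

So the cut with normal $\hat g$ keeps the whole cube. The method therefore stops after polynomially many steps, with $\|g\|\le3\tau$.

Then $b=y^2$ satisfies $|r_i-b_i|\le12\tau$. Some $b_i$ is at least $1/n^2$, so (4) and strong connectivity give $b_j\ge\mu$ for all $j$.

*Producing the output.* Let $\bar p$ and $\bar w$ be the price and utilities of a state with budgets $b$. Compute an assignment $x$ within $\tau$ of $V_b(e)$, and put $\rho_i=u_i\cdot x_i/\bar w_i$. Lemma 2(i) gives $\sum b_i(\rho_i-1-\log\rho_i)\le\tau$. So $|\rho_i-1|\le\xi$, where $\xi=O(\sqrt{c_0}\,\epsilon\mu)$. It follows that

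$$(u_i\cdot x_i)\,\bar p\succeq(1-\xi)b_iu_i,\qquad \bar p\cdot x_i\ge(1-\xi)b_i.$$

The amounts $\bar p\cdot x_i$ sum to $\sum b_i\le4$, so also $\bar p\cdot x_i\le b_i+4\xi$.

Hence every $p\succeq\bar p$ with $(p-\bar p)\cdot e\le\epsilon\mu/10$ satisfies (1), as well as $p\cdot e_i\ge\mu/2$ and $p\cdot e\le5$. For our fixed $x$, these are convex conditions on $p\in K$, and they force $p$ to be interior. Their solution set contains a ball and lies in a ball, both with radii of polynomial encoding length. One more run of the ellipsoid method finds a solution. Q.E.D.

## 7. Cones That Are Not Tame

In this section $C$ is a fixed cone that is not tame, and all markets are over powers of $C$.

Ordinary goods are available in such markets. Fix rational vectors $e_0\in\operatorname{int}C$ and $u_0\in\operatorname{int}K$ with $u_0\cdot e_0=1$. Take a copy of $C$ in which all endowments are multiples of $e_0$ and the utility vectors are multiples $c_ju_0$. In a state, the price in this copy dominates $(\max_j\beta_jc_j)u_0$ and gives the supply no larger value. So it equals that vector, and the copy behaves as one divisible good.

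**Lemma 9** *There is a Fisher market with budget vectors $b,b'$ such that $R(b)=\{r\}$, $R(b')=\{r'\}$, and (7) fails.*

Proof : Let $p,q$ witness that $C$ is not tame. For $y\in C$, let $A(y)$ be the supremum of $\sum\lambda_j\,p\cdot x_j$ over finite families of triples admissible for $(p,q)$ with $\sum x_j=y$. Define $A'$ in the same way for $(q,p)$. Let $N(y)$ be the infimum of $\sum\sqrt{(p\cdot e_i)(q\cdot e_i)}$ over the decompositions $y=\sum e_i$ in $C$. An admissible triple has $\lambda^2p\cdot x\le q\cdot x$, so these functions are finite. They are nonnegative and homogeneous. The functions $A,A'$ are concave and $N$ is convex.

Suppose that $A+A'\le2N$ on $\operatorname{int}C$. The Hahn-Banach sandwich theorem gives there a linear function $m$ with $A\le m\le2N-A'$, and then a linear $m'$ with $A'\le m'\le2N-m$. Since $A(x)\le A(x+te_0)$ for $t>0$, and likewise for $A'$, the vectors $m,m'$ are majorants. They satisfy (5), a contradiction.

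So $A(e)+A'(e)>2N(e)$ for some interior $e$. Choose two families of triples and a decomposition of $e$ that witness this. The parts of the decomposition are the sellers. A triple $(x_j,u_j,\lambda_j)$ of the first family gives a buyer with utility vector $u_j$. At price $p$ she holds $x_j$ and has $\beta_j=1$. At price $q$ she holds nothing and has $\beta_j'=\lambda_j^2$. Treat the second family symmetrically. Then (6) fails.

For each buyer add $t$ units of a new ordinary good, owned by a new seller. She alone values it, at $1$ per unit. She holds all of it, at unit prices $\beta_j$ and $\beta'_j$ respectively. All utility vectors are now nonzero. As $t\to\infty$,

$$\sqrt{(w_j+t)(w_j'+t)}-t\ \to\ (w_j+w_j')/2.$$

So for large $t$ we have two states that violate (7). We write $p,q,e$ for their enlarged prices and supply.

Finally add two buyers, with utility vectors $p$ and $q$. In the first state scale all old bundles by $1-\eta$, give $\eta e$ to the first new buyer with $\beta=1$, and give the other nothing with $\beta=0$. Change the second state symmetrically. For small $\eta>0$, (7) still fails. By Lemma 2(i), any state with the first budgets has a price that dominates $p$ and gives $e$ the same value. So that price is $p$. The same holds for $q$. Q.E.D.

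A *chain* is a finite sequence of Fisher markets, called its stages, in which the revenues of each stage are the budgets of the next. A *flow map* is a continuous, positively homogeneous map between nonnegative orthants that preserves the sum of the coordinates. A flow map $\Phi$ is *realizable* if for every $\eta>0$ there is a chain whose outputs on every input $b$ with $\sum b_j\le1$ all lie within $\eta$ of $\Phi(b)$.

A column-stochastic matrix $M$ is realizable: buyer $j$ wants only the ordinary good $j$, and seller $i$ owns $M_{ij}$ units of it. Compositions and direct sums of realizable maps are realizable. We write $\circ$ for the coordinatewise product.

**Lemma 10** *Some realizable flow map $\Phi$ is smooth and positive on the open orthant, and $y\mapsto\sqrt{\Phi(y^2)}$ is not 1-Lipschitz there.*

Proof : Start with the market of Lemma 9. For each $b>0$ the concave function $V_b$ is differentiable at almost every supply, and there the price is unique. By Lemma 2(iii), the pairs of a supply and a budget vector with more than one price form a Borel set. By Fubini's theorem, an arbitrarily small change of one endowment makes $R$ single-valued at almost every $b$. Make such a change.

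Let $M,M'$ be positive stochastic matrices near the identity. Let $\varphi$ be a smooth probability density with mean $\mathbf 1$, supported near $\mathbf 1$. Put

$$\Phi(b)=M'\int R(s\circ Mb)\,\varphi(s)\,ds.$$

This is a flow map. The substitution $s'=s\circ Mb$ shows that it is smooth for $b\ne0$. If all the changes are small, then by Lemma 2(iii) its values at the two budget vectors of Lemma 9 still violate (7). By continuity, so do its values at nearby positive vectors.

To realize $\Phi$, cut the support of $\varphi$ into small cells with masses $\lambda_\nu$ and barycenters $s_\nu$. Since $\sum\lambda_\nu s_\nu=\mathbf 1$, a stochastic matrix splits $b$ into the parts $\lambda_\nu s_\nu\circ Mb$. Feed each part to a copy of the market, add the revenues, and apply $M'$. Suppose that the cells shrink and the inputs tend to $b\neq0$. By Lemma 2(iii), the revenue selected on the cell containing $s$, divided by the mass of that cell, tends to $R(s\circ Mb)$ for almost every $s$. By dominated convergence the outputs tend to $\Phi(b)$. Compactness of the simplex makes the convergence uniform. Q.E.D.

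The *signal* of a pair of amounts $(z_+,z_-)$ is $(z_+-z_-)/(z_++z_-)$. A flow map from pairs to pairs is determined by its action on signals.

For $0<\delta<1$, the *$\delta$-clamp* is the following Fisher market. Two sellers each own one unit of an ordinary good. Two buyers value these goods at $(1+\delta,1-\delta)$ and $(1-\delta,1+\delta)$. For budgets $(1+\theta,1-\theta)$ the prices are $(1+\theta',1-\theta')$, where $\theta'$ is the point of $[-\delta,\delta]$ nearest to $\theta$. The first buyer has utility $1+\theta$ if $\theta\ge\delta$, and at most $1+\delta$ otherwise.

**Lemma 11** *There are a rational $\delta\in(0,1/4)$ and a realizable map on pairs whose action $U$ on signals satisfies $|U|\le\delta$, and $U(\theta)=\delta\operatorname{sign}\theta$ for $\delta/100\le|\theta|\le2\delta$.*

Proof : By Lemma 10 there are $b>0$ with $\sum b_j=1$ and a vector $v$ such that

$$\sum_k(Jv)_k^2/r_k>\sum_jv_j^2/b_j,$$

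where $r=\Phi(b)$ and $J$ is the Jacobian of $\Phi$ at $b$. The columns of $J$ sum to one, and $Jb=r$. Subtracting $(\sum v_j)b$ from $v$ lowers both sides by $(\sum v_j)^2$, so we may assume $\sum v_j=0$. Put $f_j=v_j/b_j$ and $g_k=(Jv)_k/r_k$. Expanding in $t$,

$$\kappa:=\sum_{k,j}J_{kj}b_j\exp\big(\mathrm it(f_j-g_k)\big)=1+\frac{t^2}2\Big(\sum_kr_kg_k^2-\sum_jb_jf_j^2\Big)+O(t^3).$$

Fix a real $t$ with $|\kappa|>1$.

Let $\Phi_N$ act on arrays with $N$ axes by applying $\Phi$ along each axis in turn. It is realizable. Starting from $b^{\otimes N}$, every vector to which $\Phi$ is applied is a positive multiple of $b$. So $\Phi_N(b^{\otimes N})=r^{\otimes N}$, and the Jacobian there is $J^{\otimes N}$.

Consider the bilinear form $G^TJ^{\otimes N}(b^{\otimes N}\circ F)$. At $F=\exp(\mathrm itf)^{\otimes N}$ and $G=\exp(-\mathrm itg)^{\otimes N}$ it equals $\kappa^N$. Subtract from $F$ and $G$ their means under $b^{\otimes N}$ and $r^{\otimes N}$. This changes the form by the product of the means, which has modulus at most one. Then take halves of suitable real or imaginary parts, with suitable signs. We get real arrays $F,G$, with entries in $[-1,1]$ and mean zero, at which the form is at least $(|\kappa|^N-1)/16$.

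Encode a pair as the array $z_+b^{\otimes N}\circ(\mathbf 1+F)+z_-b^{\otimes N}\circ(\mathbf 1-F)$. Apply $\Phi_N$, and decode the resulting array $y$ as the pair $\frac12(\mathbf 1\pm G)\cdot y$. The first and last steps are stochastic matrices. The composite acts on signals by a function $h$ with $h(0)=0$ and $h'(0)\ge(|\kappa|^N-1)/16$.

Choose $N$ with $h'(0)>100$. Choose $\delta$ with $h(\theta)/\theta\ge100$ for $0<|\theta|\le2\delta$, and follow $h$ by the $\delta$-clamp. Q.E.D.

Realization is robust. By Lemma 2(iii), applied stage by stage, the error of a chain on bounded inputs grows arbitrarily little under small changes of three kinds: perturbations of the data, positive slacks, and differences between revenues and the next budgets. In particular, we may assume that all utility vectors and endowments of each stage are rational and interior to the cones of that stage. Then every buyer likes the endowment of every seller in her stage.

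We turn a network of stages into a market by merging each seller with the buyer who spends her revenue. Different stages use different copies of $C$.

**Theorem 12** *Some market over a power of $C$ has a disconnected set of equilibrium assignments, and its equilibrium utilities are not unique.*

Proof : Form a loop from the $(\delta/4)$-clamp and a chain that computes $U$ with error at most $\delta/10$. At interior prices nobody buys outside her own stage. So by Lemma 3 the equilibria are the consistent nonzero choices of states for the stages.

Let $\theta$ be the signal entering the clamp, and let $w$ be the utility of its first buyer. On input signal $\delta/4$ the chain returns some $\theta\ge0.9\delta$, which the clamp takes back to $\delta/4$. This is an equilibrium with $w\ge1+0.9\delta$. The input $-\delta/4$ likewise gives an equilibrium with $w\le1+\delta/4$.

An equilibrium with $w=1+\delta/2$ would have $\theta=\delta/2$. The chain would then receive $\delta/4$ and return at least $0.9\delta$, which is impossible. Since $w$ is linear in the assignment, the theorem follows. Q.E.D.

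An instance of Pure-Circuit has nodes and gates, and each node is an output of exactly one gate. A solution gives each node a value in $\{0,1,\bot\}$ such that:

- A NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Call $u$ a predecessor of $v$ if some gate has input $u$ and output $v$. Finding a solution is PPAD-complete, even when each node has at most three successors [7, Theorem 2.1 and Remark 2].

**Theorem 13** *For some $c>0$, computing a $(c/n)$-equilibrium of a rational market over $C^k$, with $k$ part of the input, is PPAD-hard.*

Proof : Let node $v$ have $d_v\in\{1,2\}$ predecessors. The market has a *hub*, which is a single ordinary good. For each node $v$ the hub has one buyer, and one seller who owns $1-d_v/4$ units.

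Node $v$ receives a pair from each predecessor and the revenue of its hub seller. It applies the following flow map.

1. It adds the incoming pairs, after swapping their entries if $v$ is the output of a NOR gate. It also adds the hub money, split into a pair. This pair has signal $-\delta/2$ for a NOR gate, and signals $\delta/6$ and $-\delta/6$ for the two outputs of a PURIFY gate.
2. It applies $U$ to the sum.
3. It sends a quarter of the resulting pair to each successor, and the rest of the money to its hub buyer.

There are finitely many such maps, and all are realizable. Fix $\eta$ much smaller than $\delta$, and for each map a chain with rational interior data and error below $\eta$. The resulting market has polynomial size. It satisfies the assumptions of section 3, since in the liking graph everybody reaches the hub and is reached from it.

Take a $(c/n)$-equilibrium, scaled so that the largest revenue is $1$. Put $\beta_i=(1-c/n)(p\cdot e_i)/(u_i\cdot x_i)$. By (1), $\beta_iu_i\preceq p$ and the slacks sum to at most $2c$. The value of anything held by a person outside the stage where she buys is part of her slack. Hand all such goods to a buyer of the stage they belong to. The total slack does not increase, and each person's spending is now within $3c$ of her revenue. For a small constant $c$, robustness shows that every chain computes its map with error $O(\eta)$.

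Let $P$ be the price of a unit of the hub good. Let $M_v$ and $\theta_v$ be the total and the signal of the pair obtained by applying step 1 exactly to the revenues entering $v$. Then

$$M_v=(1-d_v/4)P+\sum_{u\to v}M_u/4+O(\eta).$$

Since $d_v\le2$, this gives $\max_v|M_v-P|=O(\eta)$. Every revenue is at most $P$ or at most $M_v+O(\eta)$ for some $v$. So $P\ge1/2$.

Put $z_v=U(\theta_v)/\delta\in[-1,1]$. Up to an error $O(\eta/\delta)$,

$$\frac{4\theta_v}{\delta}=\begin{cases}-z_u-z_{u'}-1&\text{for a NOR gate with inputs }u,u',\\ z_u\pm\frac12&\text{for the outputs of a PURIFY gate with input }u.\end{cases}$$

In particular $|\theta_v|\le2\delta$. Give $v$ the value $1$ if $\theta_v\ge\delta/100$, the value $0$ if $\theta_v\le-\delta/100$, and $\bot$ otherwise. By Lemma 11, the values $1$ and $0$ imply $z_v=1$ and $z_v=-1$. The displayed formula now shows that every gate is satisfied. Q.E.D.

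## 8. Strictly Convex Case

For a strictly convex dual there is only one candidate for the mean.

**Theorem 14** *Let $K$ be strictly convex. Then $C$ is tame if and only if $K$ is round.*

Proof : If $q=s^2p$, then $m=m'=sp$ has the required properties. Otherwise the plane through $p$ and $q$ meets $\partial K$ in two rays. So $p=a+b$ and $q=s^2a+t^2b$, with independent $a,b\in\partial K$ and $s>t>0$. Put $z=sa+tb$. We claim that majorants satisfying (5) must both equal $z$.

Choose a nonzero $x\in C$ with $a\cdot x=0$. By strict convexity, the vectors of $K$ that vanish at $x$ are multiples of $a$. The triples $(y,p,t)$ with $y\in C$ are admissible for $(p,q)$, so $m\succeq tp$. The triple $(x,t^2b,1/t)$ is admissible for $(q,p)$, so $m'\cdot x\ge t\,b\cdot x$. On the other hand, (5) gives $(m+m')\cdot x\le2t\,b\cdot x$ and $m+m'\preceq tp+q/t$.

Hence the vectors $m-tp$ and $tp+q/t-m-m'$ lie in $K$ and vanish at $x$. So $m-z$ and $m'-z$ are multiples of $a$. Exchanging the roles of $p$ and $q$ shows that they are also multiples of $b$. This proves the claim.

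The choice $m=m'=z$ satisfies (5) by the Cauchy-Schwarz inequality. So $C$ is tame exactly when $sa+tb$ is always a majorant for $(a+b,\ s^2a+t^2b)$. Normalize an admissible triple by $p\cdot x=1$. The condition says that $\lambda^2u\preceq q$ fails for every $\lambda>z\cdot x$. This means that $q-(z\cdot x)^2u$ is not interior to $K$, which is (2). Q.E.D.

**Theorem 15** *There is a three-dimensional round cone that is not symmetric.*

Proof : Let $\rho(\omega)=1.05+\cos(3\omega)/160$, so that $1\le\rho+\rho''\le\kappa:=1.1$. Let $N$ be the positively homogeneous function on $\mathbb R^2$ with $N(\cos\omega,\sin\omega)=\rho(\omega)$. Put $\Psi(h,y)=h-N(y)$ and $K=\{\Psi\ge0\}$. This cone is strictly convex, with boundary rays $\Gamma(\omega)=(\rho(\omega),\cos\omega,\sin\omega)$. If it were symmetric, it would be an elliptic cone, and $\rho(\omega)-\rho(\omega+\pi)$ would be a combination of $\cos\omega$ and $\sin\omega$. It is not.

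For an angle $\sigma$ put $B(\phi)=\nabla\Psi(\Gamma(\sigma))\cdot\Gamma(\sigma+\phi)$. Then $B(0)=B'(0)=0$ and $(B''+B)(\phi)=(\rho+\rho'')(\sigma+\phi)$. Integrating for $|\phi|\le\pi$ and using periodicity, we get

$$1-\cos\phi\le B\le\kappa(1-\cos\phi),\qquad B'\sin\phi-B\cos\phi\ge1-\cos\phi. \tag{9}$$

Let $p(\tau)=\exp(\alpha_1\tau)a+\exp(\alpha_2\tau)b$, with independent $a,b\in\partial K$. We show that a vector $u\in K$ below $p(0)$ and $p(1)$ is below $p(\tau)$ for all $\tau\in[0,1]$. Taking $p(1)=(s^2a+t^2b)/\lambda^2$ and $\tau=1/2$ then gives (8) for $m=sa+tb$, and hence roundness.

If $\alpha_1\alpha_2\ge0$, the curve is monotone and the claim is clear. Otherwise suppose that it fails, and shrink $u$ to its largest multiple that lies below the whole curve. Then $f=p(\tau_0)-u\in\partial K$ for some $0<\tau_0<1$. We have $f\ne0$, because $K$ is pointed and $p'(\tau_0)\ne0$. Write $f=c\,\Gamma(\sigma)$, and write the two terms of $p(\tau_0)$ as $A_i\Gamma(\sigma+\phi_i)$.

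The function $\Psi(p(\tau)-u)$ has a minimum at $\tau_0$. Its first derivative gives $\sum\alpha_iA_iB(\phi_i)=0$, so we may take $0<\phi_i<2\pi$. Its second derivative is

$$\sum_i\alpha_i^2A_iB(\phi_i)-\frac{(\rho+\rho'')(\sigma)}c\Big(\sum_i\alpha_iA_i\sin\phi_i\Big)^2\ge0.$$

With $g(\phi)=\sin\phi/B(\phi)$ and $S=\sum_i1/(A_iB(\phi_i))$, these two facts give $(g(\phi_1)-g(\phi_2))^2\le cS$.

Put $z_i=\cot(\phi_i/2)$, so $z_1\ne z_2$. By (9), $-g'\ge\kappa^{-2}/(1-\cos\phi)$ on $(0,2\pi)$. Hence $cS\ge\kappa^{-4}(z_1-z_2)^2$.

On the other hand $f\preceq p(\tau_0)$. Evaluate this at $\nabla\Psi(\Gamma(\sigma+\phi))$ and use (9). We get

$$c\sin^2(\phi/2)\le\kappa\sum_i A_i\sin^2((\phi_i-\phi)/2).$$

With $z=\cot(\phi/2)$ this implies $c\le\frac\kappa2\sum A_iB(\phi_i)(z-z_i)^2$. Minimizing over $z$ gives $cS\le\frac\kappa2(z_1-z_2)^2$. The two bounds on $cS$ contradict $\kappa^5<2$. Q.E.D.

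## 9. General Case

In this section $C$ is tame, until the proof of Theorem 1. Faces are faces of $K$. We write $L(F)$ for the linear span of a face $F$, and $\operatorname{face}(q)$ for the smallest face containing $q$. The join of two faces is $F\vee G$. A face is *exposed* if it equals $K\cap x^\perp$ for some $x\in C$.

**Lemma 16** *Let $p\in\operatorname{int}K$ and $D\in\mathbb R^d$. Let finitely many exposed faces $F_j$ and numbers $\sigma_j$ satisfy $D-\sigma_jp\in L(F_j)$. For small $\theta>0$ there is a vector $z$ with*

$$\forall j:\quad z-\sqrt{1+\theta\sigma_j}\;p\in L(F_j).$$

*Moreover, if finitely many exposed faces intersect in $\{0\}$, then so do their spans.*

Proof : Put $q=p+\theta D$ and $\lambda_j=\sqrt{1+\theta\sigma_j}$. Let $F_j=K\cap x_j^\perp$. Choose $f_j$ in the relative interior of $F_j$, so small that $u_j=p-f_j\in K$. For small $\theta$,

$$q-\lambda_j^2u_j=\theta(D-\sigma_jp)+\lambda_j^2f_j\in F_j.$$

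So $(x_j,u_j,\lambda_j)$ is admissible for $(p,q)$, and $(x_j,\lambda_j^2u_j,1/\lambda_j)$ is admissible for $(q,p)$. Hence $z=(m+m')/2$ satisfies $z\cdot x_j\ge\lambda_j\,p\cdot x_j$.

By (5), the vector $\lambda_jp+q/\lambda_j-2z$ lies in $K$. Its value at $x_j$ is at most zero, so it lies in $F_j$. Since $q-\lambda_j^2p\in L(F_j)$, the first claim follows.

For the second, let $D$ lie in all the spans and take all $\sigma_j=0$. Then $p+q-2z\in\bigcap F_j=\{0\}$. Now (5) forces $p\cdot y=q\cdot y$ on $C$, so $D=0$. Q.E.D.

For a subspace $W$ and $q\in K$, call $(q+W)\cap K$ a *fiber* of $W$.

**Lemma 17** *If $W$ is an intersection of spans of exposed faces, then every fiber of $W$ has a least element for $\preceq$.*

Proof : Take a counterexample $W=\bigcap_kL(H_k)$ of least dimension, with finitely many exposed faces $H_k$. Clearly $W\ne\{0\}$.

Some fiber $X$ through an interior point has no least element. Otherwise, for $q\in K$ and an interior $q_0$, the least elements of the fibers through $q+tq_0$ would have a limit point as $t\downarrow0$, and this point would be least in the fiber through $q$.

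The set $X$ is closed and contains no line, and its recession cone is $W\cap K$. If it had only one extreme point, that point would be least [19, Theorem 18.5]. Exposed points are dense among extreme points [19, Theorem 18.6]. So $X$ has two distinct exposed points $g_1,g_2$.

For each $i$, some hyperplane of the affine space $g_i+W$ meets $K$ only in the boundary point $g_i$. It extends to a supporting hyperplane of $K$ [19, Theorem 11.2]. The extension does not contain $g_i+W$, because $X$ has an interior point of $K$. So it exposes a face $G_i$ with $G_i\cap X=\{g_i\}$. It follows that $G_i\cap W=\{0\}$. Applying Lemma 16 to $G_i$ and the $H_k$ gives

$$L(G_i)\cap W=\{0\}. \tag{10}$$

Next, $p=g_1+g_2$ is interior. Otherwise $g_1$ and $g_2$ lie in a proper exposed face $E$. The subspace $W\cap L(E)$ is smaller than $W$, since $X\not\subset E$. Its fiber through $g_1$ has the two extreme points $g_1,g_2$, and so has no least element. This contradicts the choice of $W$.

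Put $D=g_1-g_2$. Then $D\in L(H_k)$ for all $k$, while $D+p\in L(G_1)$ and $D-p\in L(G_2)$. Lemma 16 gives $\theta>0$ and $z$ with

$$z-p\in W,\qquad z-\sqrt{1-\theta}\,p\in L(G_1),\qquad z-\sqrt{1+\theta}\,p\in L(G_2).$$

The vector $z-p-(1-\sqrt{1-\theta})D$ lies in $L(G_1)\cap W$. The vector $z-p-(\sqrt{1+\theta}-1)D$ lies in $L(G_2)\cap W$. By (10) both vanish. Since $D\ne0$, we get $\sqrt{1+\theta}+\sqrt{1-\theta}=2$, which is false. Q.E.D.

**Lemma 18** *Every face of $K$ is exposed, and the lattice of faces is modular.*

Proof : Let $F$ be exposed. By Lemma 17 every $q\in K$ has an *$F$-decomposition* $q=g+f$, where $g$ is least in its fiber of $L(F)$ and $f\in F$. The vector $g$ is the only element of that fiber with $\operatorname{face}(g)\cap F=\{0\}$. If $f'\in F$ and $f'\preceq g+f$, then $g+f-f'$ lies in the fiber, so $f'\preceq f$. Hence

$$\operatorname{face}(g+f)\cap F=\operatorname{face}(f). \tag{11}$$

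Let $F'$ be any face, and let $F$ be the smallest exposed face containing it. Take the $F$-decomposition $q=g+f$ of an interior point, and take $f'$ in the relative interior of $F'$. If $F'\ne F$, then $g+f'$ is not interior, by (11). So it lies in a proper exposed face. That face contains $g$ and $F'$, hence $F$, hence $q$. This is impossible, so $F'=F$.

Now let $F'\subset F$ and $G$ be faces. Take relative interior points $f'$ of $F'$ and $q$ of $G$, and the $F$-decomposition $q=g+f$. By (11),

$$(F'\vee G)\cap F=\operatorname{face}(f'+f)=F'\vee(G\cap F).$$

This is the modular law. Q.E.D.

**Theorem 19** *Let $C$ be tame, and suppose that $K$ is neither a direct sum of two nonzero cones nor strictly convex. Then $K$ is symmetric.*

Proof : Call the faces of heights one, two and three *points*, *lines* and *planes*. The points are the extreme rays, and $K$ has height at least three.

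A modular lattice of finite height in which every element is a join of points is a direct product of projective geometries, in each of which every line has at least three points [4, chapter IV]. A nontrivial product would give two nonzero faces that meet in $\{0\}$ and together contain all extreme rays. By Lemmas 16 and 18, $K$ would be their direct sum. So every line has at least three points.

Fix a maximal proper face $H$, and let $\pi$ be the projection modulo $L(H)$. By modularity, a line not in $H$ meets $H$ in one point, and two lines in a plane meet.

*Step 1: the points outside $H$.* Adding a relative interior point of $H$ to a vector of $K\setminus H$ gives an interior point. So $\Omega=\pi(K\setminus H)$ is an open convex cone, and $0\notin\Omega$. For $\omega\in\Omega$ let $s(\omega)$ be the least element of $K\cap\pi^{-1}(\omega)$. Its face meets $H$ in $\{0\}$, so it is a point. Every point outside $H$ arises in this way.

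The map $s$ is homogeneous, and $s(\omega+\omega')\preceq s(\omega)+s(\omega')$. So $x\cdot s$ is convex for each $x\in C$, and $s$ is continuous. For a face $E\not\subset H$ and $\omega\in\Omega$ we claim

$$s(\omega)\in E\iff\omega\in\pi L(E). \tag{12}$$

The $\omega$ with $s(\omega)\in E$ form the set $\pi(E\setminus H)$. Since $E\cap H$ is a maximal proper face of $E$, this is the image of the relative interior of $E$. So it is nonempty and open in the convex set $\Omega\cap\pi L(E)$. It is also closed there, by continuity. This proves (12).

*Step 2: $\Omega$ is a half-space.* Let $Z$ be the complement of $\Omega\cup-\Omega$. Fix a point $a$ of $H$. Consider two different lines $\ell,\ell'$ through $a$ that are not in $H$. Such lines exist, because a line that meets $H$ only in another point has two points outside $H$. Put $P=\pi L(\ell)$ and $P'=\pi L(\ell')$. We claim that $P\cap P'=P\cap Z$.

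By (12), $P\cap P'\subset Z$. Conversely let $0\ne z\in P\cap Z$, and take $\omega'\in P'\cap\Omega$. For small $t>0$, the vectors $s(\omega')$ and $s(\omega'+tz)$ span a line $\ell''\ne\ell$. By (12) it lies in the plane $\ell\vee\ell'$, so it meets $\ell$. If it met $\ell$ in a vector $s(\omega)$, then for small $t'>0$ the vector $s(\omega+t'z)$ would give a second common point. So it meets $\ell$ in $a$. Hence $\ell''=\ell'$ and $z\in P'$.

Thus $Z_a=P\cap Z$ is a subspace that does not depend on $\ell$. Its complement in $P$ is the disjoint union of the open sets $\pm(P\cap\Omega)$. So $Z_a$ is a hyperplane of $P$, and $P\cap\Omega$ is one side of it. Since $\ell$ has two points outside $H$, we have $Z_a\neq\{0\}$. Since $\ell$ was arbitrary, $\Omega+Z_a=\Omega$.

Fix $\omega_0\in\Omega$. For any vector $z$ and small $t>0$, the vectors $s(\omega_0)$ and $s(\omega_0+tz)$ lie on a common line. So $z\in\mathbb R\omega_0+Z_a$ for some $a$, and in particular $Z=\bigcup_aZ_a$. Translations by the span of $Z$ preserve $\Omega$, so this span misses $\pm\Omega$. Therefore $Z$ is a hyperplane, and $\Omega=\{t\omega_0+z:t>0,\ z\in Z\}$. By (12), $Z_a\cap Z_b=\{0\}$ for $a\ne b$.

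*Step 3: the map $Q(y)=s(\omega_0+y)$ is quadratic on $Z$.* For $z\in Z_a$, consider

$$\Delta_z(y)=Q(y+z)+Q(y-z)-2Q(y).$$

It lies in $H$, since $2Q(y)$ is least in its fiber. By (12) it also lies on the line through $Q(y)$ and $a$. So it lies in the ray $a$.

Let $b\ne a$ be another point of $H$, exposed by $x\in C$. The convex function $\psi=x\cdot Q$ has zero second differences along $Z_b$. So it is affine on every line in a direction $v\in Z_b$. For a finite convex function this forces $\psi(y+v)-\psi(y)$ to be independent of $y$ [19, Theorem 8.5]. Hence $x\cdot\Delta_z$ is invariant under translations by $Z_b$. Since $x$ does not vanish on $a$, so is $\Delta_z$.

The spaces $Z_b$ with $b\ne a$ cover the nonempty set $Z\setminus Z_a$, so they generate $Z$. Hence $\Delta_z(y)=2B(z)$ for a function $B$ with values in $H$. Write $Q(y)=o+\Lambda(y)+B(y)$, where $o=Q(0)$ and $\Lambda$ is the odd part of $Q$. Then $\Lambda$ satisfies Jensen's equation and $B$ satisfies the parallelogram law. Both are continuous, so $\Lambda$ is linear and $B$ is a homogeneous quadratic map.

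*Step 4: $K$ is homogeneous.* Since $\pi\Lambda$ is the identity on $Z$, we have $\mathbb R^d=\mathbb Ro\oplus\Lambda(Z)\oplus L(H)$. For $t\ne0$ let $T_t$ multiply the three summands by $t^2$, $t$ and $1$. It fixes $H$, and $T_tQ(y)=t^2Q(y/t)$. So it is an automorphism of $K$. This construction works for every maximal proper face $H$ and every extreme vector $o\notin H$.

Let $q$ be interior, and take its decomposition $q=h+o$ with respect to any extreme ray. Then $o\neq0$, and $H=\operatorname{face}(h)$ is a complement of a point. So $H$ is a maximal proper face, and $T_tq=h+t^2o$. Thus the tangent space at $q$ of its orbit under the automorphism group contains every extreme ray. All orbits in the connected set $\operatorname{int}K$ are therefore open, and there is only one.

*Step 5: $K$ is self-dual.* Put $\chi(v)=\log\int_C\exp(-v\cdot x)\,dx$. Its Hessian is positive definite, and $\chi(Tv)=\chi(v)-\log|\det T|$ for every automorphism $T$ [10, section I.3]. Let $\langle\,,\rangle$ be the Hessian at a fixed interior point $q$.

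Consider any decomposition $q=h+o$, with $h$ in the relative interior of a maximal proper face $H$ and $o$ extreme. The maps $T_t$ show that $\chi(h'+\tau o)-\chi(h'+o)$ does not depend on the relative interior point $h'$ of $H$. So $o$ is orthogonal to $L(H)$. The map $T_{-1}$ fixes $q$, so it is an isometry. Hence $o$ is orthogonal to $\Lambda(Z)$. It follows that $\langle o,\cdot\rangle$ is nonnegative on $K$ and zero on $H$.

Every extreme ray occurs in such a decomposition, by step 4. So $K$ is contained in its dual for $\langle\,,\rangle$. Every maximal proper face $H$ also occurs, through the $H$-decomposition of $q$ and (11). So no boundary point of $K$ is interior to that dual. The two cones are therefore equal. Q.E.D.

Proof of Theorem 1 : Write $K$ as a direct sum of indecomposable cones. The cone $C$ is tame exactly when all the corresponding summands of $C$ are. By Theorems 6, 14 and 19, this is equivalent to (a). If $C$ is tame, so are its powers, and Corollary 5 and Theorem 8 give (b), (c) and the algorithm. Otherwise Theorem 12 refutes (b) and (c), and Theorem 13 gives the hardness. Q.E.D.

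**Corollary 20** *The following cones are on the PPAD-hard side of Theorem 1:*

- *every polyhedral cone that is not simplicial;*
- *the exponential cone;*
- *the cone $\{(h,y):h\ge\|y\|_q\}$ for $q\ne2$, in dimension at least three;*
- *the power cone $\{(y_1,y_2,z):y_1,y_2\ge0,\ y_1^\alpha y_2^{1-\alpha}\ge|z|\}$ for $0<\alpha<1$, $\alpha\ne1/2$.*

Proof : Each family is closed under duality up to linear isomorphism, so we may take $K$ from the list. A polyhedral cone that is symmetric or strictly convex is simplicial. This settles the first family, and the cases $q=1,\infty$. A three-dimensional cone satisfying (a) is simplicial or strictly convex, and the exponential cone is neither.

The remaining cones are strictly convex, so by Theorem 14 it suffices to violate (2). We take $s=1+\theta$ and $t=1-\theta$.

For the $\ell_q$ cone we use three coordinates. Let $\xi^q+\zeta^q=1$, with $\xi\ge0$ and $\zeta>0$. Put

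$$a,b=\tfrac12(1,\xi,\pm\zeta),\qquad u=\tfrac{1+\xi}2(1,1,0),\qquad x=\tfrac1{1+\xi}(1,1,0).$$

With $\nu=(1-\xi)/2$, the vector in (2) is $(\nu+\theta^2,\ -\nu+\xi\theta^2,\ 2\theta\zeta)$. If $q>2$, it is interior for $\xi=0$ and small $\theta>0$. If $q<2$, take $\theta=\sqrt\nu$. The vector is then a positive multiple of $(1,-\nu,\zeta/\sqrt\nu)$. This is interior for small $\zeta$, because $\nu\sim\zeta^q/(2q)$.

For the power cone we may assume $\alpha<1/2$. Put $a,b=\frac12(1,1,\pm1)$ and $u=x=(1,0,0)$. The vector in (2) is $(\theta^2,1+\theta^2,2\theta)$, which is interior for small $\theta>0$. Q.E.D.
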